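# Horizon-Free Minimax Prediction in Continuous Multiparameter Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under logarithmic loss, one strategy is minimax optimal at every horizon exactly when sequential normalized maximum likelihood is exchangeable. The exponential families with this property are known when there is one parameter. We treat any number of parameters, for families that are continuous in the sense that the sufficient statistic of some finite sample has a Lebesgue density. We prove that every continuous family with the property splits into a Gaussian factor with unrestricted mean and an independent factor, and that its convex support is a cone translated along a quadratic graph. Three results follow. For real-valued outcomes with a positive continuous carrier density and a twice continuously differentiable statistic, the only examples are the Gaussian location, gamma scale and Gaussian location-scale families, up to transformation of the outcome. On any outcome space, if almost every outcome gives an extreme point of the convex support, the family must be Gaussian. Finally, we list all the examples with strictly convex support in dimension at least two. The proofs rest on an exact identity that remains valid for fractional sample sizes, so that the sample size can be sent to zero.

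**Index Terms**

Online Learning, Logarithmic Loss, Normalized Maximum Likelihood, Exponential Families, Jeffreys Prior, Log-Concavity

## I. Introduction

A forecaster observes outcomes one at a time and announces a density for each before seeing it. Its regret is the amount by which its total logarithmic loss exceeds that of the best distribution in a given model. When the number of rounds is known, normalized maximum likelihood (NML) minimizes the worst-case regret [13]. In general its predictions depend on that number and require an integral over all possible futures. We call a model *horizon-free* if the dependence disappears; see Definition 4.

Hedayati and Bartlett [8] showed that this happens exactly when the one-step strategy, sequential NML (SNML) [12], is exchangeable. Under regularity conditions the optimal strategy is then Bayesian prediction with Jeffreys prior. They asked which models have the property, and the first case that they left open is that of multidimensional exponential families.

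We address this case in every dimension, for continuous families with a convex natural parameter set. Continuity means that the sufficient statistic of some finite sample has a Lebesgue density. It is automatic for minimal families with a real-analytic statistic and a positive continuous carrier density on a connected manifold.

Our central result is a splitting theorem (Theorem III.2). The sufficient statistic of a continuous horizon-free family can be written as $(Y+Q(Z),Z)$. Here $Z$ is Gaussian with unrestricted mean, $Q$ is quadratic, and $Y$ is independent of $Z$. The convex support is $\{(y+Q(z),z):y\in C\}$ for a convex cone $C$.

For real-valued outcomes with a positive continuous carrier density and a $C^2$ statistic, we obtain the complete list (Theorem III.7). Whatever the number of parameters, the only continuous horizon-free families are the Gaussian location, gamma scale and Gaussian location-scale families, up to transformation of the outcome. In particular, none has three or more parameters.

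On a general outcome space, a continuous horizon-free family must be Gaussian if its outcomes give extreme points of the convex support. For analytic families of this kind on an $N$-dimensional space, the number of parameters is at most $N(N+3)/2$, and only the full Gaussian family attains the bound (Theorem III.3). We also list all continuous horizon-free families of dimension at least two whose support is strictly convex (Theorem III.5).

The closest earlier work is that of Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [3]. They turned a large-sample expansion into ordinary differential equations and found that the one-parameter examples are the Gaussian, gamma and Tweedie $3/2$ families. Harremoës [7] related the property in any dimension to exactness of the renormalized saddlepoint approximation for a conjugate family; see also [10]. Exact saddlepoint approximations are classified in dimension one [4, 6], and reproductive families supply examples in higher dimensions [2, 4]. Because of the partial differential equations involved, Harremoës regarded a full catalogue beyond dimension one as out of reach.

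We do not solve those equations. We reverse time in the consistency relation for NML and obtain an identity for the volumes of divergence balls. Volume conditions of a similar kind have been used to characterize paraboloids [9]. Our identity produces a log-concave distribution for every real sample size $n>0$, and the structure of the family appears as $n\to0$. The use of log-concavity to control derivatives of a log-Laplace transform is familiar from convex geometry; see, for example, [5].

## II. Definitions and Notation

We write $x^n=(x_1,\dots,x_n)$ and $p_\theta(x^n)=\prod_i p_\theta(x_i)$. The Hessian of a function $g$ is $g''$.

**Definition 1** (Exponential Family). *Let $\lambda$ be a $\sigma$-finite measure on $\mathcal X$, let $T:\mathcal X\to\mathbb R^d$ be measurable with $d\ge1$, and put*
$$\psi(\theta)=\log\int e^{\theta\cdot T}\,d\lambda,\qquad p_\theta(x)=e^{\theta\cdot T(x)-\psi(\theta)}.$$
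*The model is $\{p_\theta:\theta\in\Gamma\}$, where $\Gamma\subseteq\{\psi<\infty\}$ is convex with nonempty interior. Let $\Theta$ be the interior of $\{\psi<\infty\}$. The model is* full *if $\Gamma\supseteq\Theta$.*

The carrier density is absorbed into $\lambda$, and $\nu$ denotes the image of $\lambda$ under $T$. An invertible affine change of $T$, or multiplication of $\lambda$ by the exponential of an affine function of $T$, only reparametrizes the model. We call such representations *equivalent*.

**Definition 2** (Continuous Family). *The family is* continuous *if some convolution power $\nu^{*j}$ has a Lebesgue density.*

For a continuous family, every hyperplane is $\nu$-null. Suppose that $\mathcal X$ is a connected real-analytic manifold, $\lambda$ has a positive continuous density, and $T$ is analytic with image in no hyperplane. We then call the family *analytic*. Analytic families are continuous: the map $x^d\mapsto\sum_iT(x_i)$ is a submersion at some point, and hence almost everywhere.

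**Definition 3** (Support and Divergence). *The* convex support *$K$ is the closed convex hull of the support of $\nu$, and $M$ is its interior. Put*
$$\psi^*(\mu)=\sup_\theta\{\theta\cdot\mu-\psi(\theta)\},\qquad D(\mu,\theta)=\psi^*(\mu)+\psi(\theta)-\theta\cdot\mu.$$
*The unnormalized Jeffreys density is $J(\theta)=\sqrt{\det\psi''(\theta)}$.*

We use the following standard facts about continuous families [1]. The function $\psi$ is lower semicontinuous, and continuous along segments in its domain. It is analytic on $\Theta$ with $\psi''\succ0$, and $\nabla\psi$ maps $\Theta$ injectively into $M$. For $\mu\in M$, we have $\theta\cdot\mu-\psi(\theta)\to-\infty$ as $|\theta|\to\infty$. For $\theta\in\Theta$, the function $D(\cdot,\theta)$ is nonnegative, convex and lower semicontinuous, and grows at least linearly.

Moreover, $\psi^*=\infty$ outside $M$. Indeed, for $\mu\notin M$ there is a $w$ with $w\cdot T<w\cdot\mu$ almost everywhere, and then $\psi(\theta+\rho w)-\rho w\cdot\mu\to-\infty$ as $\rho\to\infty$.

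**Definition 4** (Horizon-Free). *Let $L(x^n)=\sup_{\theta\in\Gamma}p_\theta(x^n)$. The model is* horizon-free *if there is an initial segment $x^m$ such that, for all $n>m$, the integral $S_n=\int L(x^n)\,d\lambda^{n-m}(x_{m+1},\dots,x_n)$ is finite and*
$$\int\frac{L(x^n,y)}{S_{n+1}}\,d\lambda(y)=\frac{L(x^n)}{S_n}\tag{1}$$
*for almost every extension $x^n$ of $x^m$.*

The density $L/S_n$ is conditional NML for horizon $n$. By [8, Theorem III.1], exchangeability of SNML given $x^m$ implies (1). Conversely, (1) makes SNML equal to NML, and so exchangeable, almost everywhere. The following sufficient condition is known [3, 7].

**Lemma II.1.** *A full continuous family is horizon-free if, for all large integers $n$, the integral $\int_\Theta e^{-nD(\mu,\theta)}J(\theta)\,d\theta$ is finite and independent of $\mu\in M$.*

*Proof.* Choose a long initial segment on which the average of $T$ lies in $M$. Almost every extension has the same property. For these sequences, $\int p_\theta(x^n)J(\theta)\,d\theta$ is $L(x^n)$ times a finite constant depending only on $n$. These mixtures are consistent under marginalization, which gives $S_n<\infty$ and (1). □

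We also need two classical properties of log-concave densities; see [11, Section 5].

**Lemma II.2.** *(a) If a log-concave density $f$ on $\mathbb R^d$ has covariance $\Sigma$, then $(\sup f)\sqrt{\det\Sigma}$ lies between two positive constants depending only on $d$.*

*(b) If a real random variable has a log-concave density and variance $\sigma^2$, then for $i\ge2$ its $i$th central moment, and hence its $i$th cumulant, is at most $c_i\sigma^i$ in absolute value, where $c_i$ depends only on $i$.*

## III. Main Results

Theorem III.1 converts the horizon-free property into an integral identity, and Theorem III.2 derives the splitting from it. Theorems III.3, III.5 and III.7 then treat extreme outcomes, strictly convex supports and real-valued outcomes.

The integral in the first theorem differs from that in Lemma II.1. It is taken over the first argument of the divergence, against Lebesgue measure, and it converges for every $n>0$. The first assertion of the theorem has counterparts in [3, 7]; we prove it under our hypotheses.

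**Theorem III.1.** *A continuous horizon-free family is full, and $\nabla\psi(\Theta)=M$. There is a function $\gamma$ such that*
$$\Lambda_n(\theta):=\int_Me^{-nD(\mu,\theta)}\,d\mu=\gamma(n)J(\theta)\tag{2}$$
*for all $\theta\in\Theta$ and all real $n>0$.*

*Proof. Step 1: consistency at every mean value.* Put $U_n(s)=\sup_{\theta\in\Gamma}e^{\theta\cdot s-n\psi(\theta)}$ and $s_0=\sum_{i\le m}T(x_i)$. Iterating (1) gives, for each $l\ge1$,
$$\int U_{n+l}(s+z)\,\nu^{*l}(dz)=\frac{S_{n+l}}{S_n}\,U_n(s)\tag{3}$$
on a dense subset of $s_0+\operatorname{supp}\nu^{*(n-m)}$. We claim that for each compact $E\subset M$ there is an $n(E)$ such that (3) holds for all $n\ge n(E)$, all $s\in nE$ and all $l$.

Take a compact neighborhood $E'\subset M$ of $E$, and points $z_1,\dots,z_r\in\operatorname{supp}\nu$ whose convex hull contains $E'$ in its interior. A convolution of two densities is lower semicontinuous, so $\operatorname{supp}\nu^{*2j}$ contains a ball. Hence, for some $q$, $\operatorname{supp}\nu^{*q}$ contains a ball of radius greater than $\sum_i|z_i|$. Call its center $z_0$.

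For large $n$ and all $\mu\in E'$, the point $(n\mu-s_0-z_0)/(n-m-q)$ is a convex combination of the $z_i$. By rounding the weights, we find a sum of $n-m-q$ of these points within distance $\sum_i|z_i|$ of $n\mu-s_0-z_0$. Thus $nE'\subset s_0+\operatorname{supp}\nu^{*(n-m)}$.

Both sides of (3) are convex in $s$. They are finite and equal on a dense subset of the interior of $nE'$, so they are continuous and equal throughout that interior. This proves the claim.

*Step 2: fullness.* For $\mu\in M$, let $\hat\theta$ maximize $\theta\cdot\mu-\psi(\theta)$ over $\overline\Gamma$. Passing to the closure does not change $U_n$. Suppose that $\hat\theta$ is a boundary point, with outer normal $w\neq0$. For small $\varepsilon>0$, the point $\mu'=\mu+\varepsilon w$ lies in $M$ and has the same maximizer. Since $w\cdot(\theta-\hat\theta)\le0$ on $\Gamma$,
$$\frac{U_{n+l}(n\mu'+z)}{U_n(n\mu')}\le\frac{U_{n+l}(n\mu+z)}{U_n(n\mu)}.$$
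The inequality is strict if the supremum in the left numerator is attained in the interior of $\Gamma$. This happens whenever $(n\mu'+z)/(n+l)$ lies in the open set $\nabla\psi(\operatorname{int}\Gamma)$. For fixed $n$ and large $l$, these $z$ have positive $\nu^{*l}$-measure by the law of large numbers. But for $n\ge n(\{\mu,\mu'\})$, (3) says that the two sides have the same finite integral, a contradiction.

So $\hat\theta$ is interior and $\nabla\psi(\operatorname{int}\Gamma)=M$. Injectivity gives $\operatorname{int}\Gamma=\Theta$. Consequently $U_n(s)=e^{n\psi^*(s/n)}$, and $\psi^*$ is analytic on $M$. We write $\hat\theta(\mu)$ for the inverse of $\nabla\psi$.

*Step 3: reversing time.* For $\mu\in M$ and real $h\ne0$, define
$$F(\mu,h)=\mathbb E_{\hat\theta(\mu)}\exp\Big\{h^{-1}D\big(\mu+h(T-\mu),\hat\theta(\mu)\big)\Big\}.$$
Substituting the definition of $D$ gives
$$F\Big(\mu,\frac1{n+1}\Big)=\int\frac{U_{n+1}(n\mu+z)}{U_n(n\mu)}\,\nu(dz),\qquad
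F\Big(\mu,\frac{-1}{n-1}\Big)=\int\frac{U_n(n\mu)}{U_{n-1}(n\mu-z)}\,\nu(dz).\tag{4}$$
We show that the two sequences have a common asymptotic expansion: for every $q$,
$$F(\mu,h)=1+\sum_{i=1}^qF_i(\mu)h^i+O(|h|^{q+1}),\tag{5}$$
uniformly for $\mu$ in a compact set $E\subset M$.

Put $\xi=T-\mu$. On the event $|\xi|\le|h|^{-1/2}$, and for small $h$, the exponent equals
$$h\int_0^1(1-u)\,\xi^\top(\psi^*)''(\mu+uh\xi)\,\xi\,du.$$
Between $0$ and $h$ this expression is bounded, and each of its derivatives in $h$ is bounded by a polynomial in $|\xi|$. The statistic $T$ has an exponential moment, uniformly for $\mu\in E$. Taylor's formula therefore gives (5), provided that the complementary event contributes less than every power of $|h|$ to $F$.

For $h<0$ this is clear, because the integrand is at most one. For $h=1/(n+1)$, the integrand in (4) is
$$\sup_\theta e^{\theta\cdot z-\psi(\theta)-nD(\mu,\theta)}.$$
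Let $E_1\subset\Theta$ be a compact neighborhood of $\hat\theta(E)$. The supremum over $E_1$ is at most $\sup_{E_1}e^{\theta\cdot z-\psi(\theta)}$, which has an exponential moment against $\nu$. Outside $E_1$, convexity gives $D(\mu,\theta)\ge\varepsilon>0$. With $n_0=n(E)$, (3) shows that the supremum over these $\theta$ has integral at most $e^{-(n-n_0)\varepsilon}S_{n_0+1}/S_{n_0}$. This proves (5).

By (3), the first quantity in (4) equals $S_{n+1}/S_n$ for large $n$. So every $F_i$ is constant in $\mu$. Applying (5) to negative $h$, we obtain for every $q$
$$F\big(\mu,-1/(n-1)\big)=a_n+O(n^{-q-1})\tag{6}$$
locally uniformly on $M$, where $a_n\to1$ does not depend on $\mu$.

*Step 4: the identity holds to all orders.* Multiply the second formula in (4) by $e^{-nD(\mu,\theta)}$ and integrate over $M$. Since $(n-1)M+K\subseteq nM$, Tonelli's theorem gives
$$\int_MF\big(\mu,-1/(n-1)\big)\,e^{-nD(\mu,\theta)}\,d\mu=(1-1/n)^d\Lambda_{n-1}(\theta).$$
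Here $0\le F\le1$, and the region outside a neighborhood of $\nabla\psi(\theta)$ contributes an exponentially small amount. Laplace's method gives $\Lambda_n(\theta)\sim(2\pi/n)^{d/2}J(\theta)$. So (6) yields
$$(1-1/n)^d\,\Lambda_{n-1}(\theta)/\Lambda_n(\theta)=a_n+O(n^{-q-1}).$$
For $\theta,\theta'\in\Theta$, the ratio $R_n=\Lambda_n(\theta)J(\theta')/(\Lambda_n(\theta')J(\theta))$ therefore satisfies $R_n\to1$ and $R_{n-1}/R_n=1+O(n^{-q-1})$. Telescoping gives $R_n=1+O(n^{-q})$ for every $q$.

*Step 5: the identity is exact.* Put
$$V_\theta(r)=\operatorname{vol}\{\mu:D(\mu,\theta)\le r^2\}/J(\theta).$$
For a unit vector $\omega$, consider $\sqrt{D(\nabla\psi(\theta)+\rho\omega,\theta)}$ as a function of $\rho\ge0$. Within $M$ it is analytic in $(\rho,\omega)$, including at $\rho=0$, and has a positive derivative in $\rho$. It increases to infinity, because $D$ is lower semicontinuous, is infinite outside $M$, and grows at least linearly. Its inverse $\rho(r,\omega)$ is thus analytic for all $r\ge0$. By polar integration, $V_\theta$ is analytic on $[0,\infty)$. It has polynomial growth, and
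$$\frac{\Lambda_n(\theta)}{J(\theta)}=2n\int_0^\infty re^{-nr^2}V_\theta(r)\,dr.\tag{7}$$
By Watson's lemma, the asymptotic expansion of (7) along the integers determines the Taylor series of $V_\theta$ at zero. Step 4 shows that this series does not depend on $\theta$. By analyticity neither does $V_\theta$, and (7) gives (2). □

**Theorem III.2** (Splitting). *A continuous horizon-free family has an equivalent representation with the following properties, for some $k\in\{0,\dots,d\}$.*

*(a) The parameter is $\theta=(t,\eta)\in\Theta=\Theta_0\times\mathbb R^k$, and*
$$\psi(t,\eta)=\alpha(t)+\tfrac12\eta^\top A(t)^{-1}\eta.$$
*Here $A(t)=A_0-2\sum_it_iQ_i$ is an affine family of symmetric matrices, positive definite on $\Theta_0$.*

*(b) Put $Q(z)=(z^\top Q_iz)_{i\le d-k}$ and write $T=(Y+Q(Z),Z)$. Under every $p_\theta$, the vector $Z$ has law $\mathcal N(A(t)^{-1}\eta,A(t)^{-1})$ and is independent of $Y$.*

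*(c) There is a closed convex cone $C\subseteq\mathbb R^{d-k}$ such that*
$$K=\{(y+Q(z),z):y\in C,\ z\in\mathbb R^k\}.$$

*Proof. Step 1: small sample sizes.* Put $\Phi=\log J$. For real $n>0$ and $\theta\in\Theta$, let $W$ have the log-concave density
$$w\mapsto\frac{e^{-nD(w/n,\theta)}}{n^d\gamma(n)J(\theta)}.$$
By (2), whenever $\theta+\xi\in\Theta$,
$$\log\mathbb Ee^{\xi\cdot W}=(n\psi+\Phi)(\theta+\xi)-(n\psi+\Phi)(\theta).\tag{8}$$
So $W$ has covariance $n\psi''+\Phi''$. Letting $n\to0$ shows that $\Phi$ is convex.

Let $\kappa_1(\theta),\dots,\kappa_d(\theta)\ge0$ be the eigenvalues of $(\psi'')^{-1}\Phi''$. The maximum of the density of $W$ is $1/(n^d\gamma(n)J(\theta))$. Lemma II.2(a) therefore gives
$$\prod_{i=1}^d\big(n+\kappa_i(\theta)\big)\asymp n^{2d}\gamma(n)^2,\tag{9}$$
with constants depending only on $d$. The right side does not involve $\theta$.

Letting $n\to0$ in (9) shows that the number $k$ of zero eigenvalues is constant, and that the product of the others is bounded away from zero. Taking $n=1$ bounds every eigenvalue from above. Hence there is a $\delta>0$ such that
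$$\text{every nonzero }\kappa_i(\theta)\text{ is at least }\delta,\quad\text{for all }\theta\in\Theta.\tag{10}$$

*Step 2: the Gaussian directions.* Suppose that $\Phi''(\theta)v=0$ with $v\ne0$. Then $v\cdot W$ is log-concave with variance $n\,v^\top\psi''(\theta)v$. By (8) and Lemma II.2(b),
$$n\,\partial_v^i\psi(\theta)+\partial_v^i\Phi(\theta)=O(n^{i/2})\qquad(n\to0,\ i\ge3).$$
This forces first $\partial_v^i\Phi(\theta)=0$ and then $\partial_v^i\psi(\theta)=0$. By analyticity, $\psi$ is quadratic and $\Phi$ is affine on $(\theta+\mathbb Rv)\cap\Theta$. In particular $v\cdot T$ is Gaussian under $p_\theta$, so the whole line lies in $\Theta$.

Every tangent plane of the convex function $\Phi$ lies below $\Phi$ along this line. So $\partial_v\Phi$ is constant on $\Theta$, and the kernel of $\Phi''$ is a fixed subspace of dimension $k$.

Choose coordinates $(t,\eta)$ in which this subspace is $\{t=0\}$. Then $\Theta=\Theta_0\times\mathbb R^k$ and $\Phi''=\operatorname{diag}(P(t),0)$ with $P(t)\succ0$. Since $\psi$ is quadratic in $\eta$, there are analytic $\alpha$, $\beta$ and $A\succ0$ with
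$$\psi(t,\eta)=\alpha(t)+\tfrac12(\eta+\beta(t))^\top A(t)^{-1}(\eta+\beta(t)).$$

*Step 3: $A$ and $\beta$ are affine.* Put $z=A(t)^{-1}(\eta+\beta(t))$, which ranges over $\mathbb R^k$. The Schur complement of the $\eta$-block of $\psi''$ is the Hessian in $t$ of $\inf_{\eta'}\{\psi(t,\eta')-\eta'\cdot z\}$ at fixed $z$. It therefore equals
$$H(t,z)=\nabla_t^2\big[\alpha(t)+\beta(t)\cdot z-\tfrac12z^\top A(t)z\big].$$
The nonzero $\kappa_i$ are the eigenvalues of $H^{-1}P$. By (10),
$$0\prec H(t,z)\preceq P(t)/\delta\qquad\text{for all }z.\tag{11}$$
So $H(t,\cdot)$ is a bounded polynomial, and hence constant. It follows that $A$ and $\beta$ are affine and that $H=\alpha''$. Replacing $\eta+\beta(t)$ by $\eta$ gives (a).

*Step 4: independence.* Part (a) gives the law of $Z$. Integrating $g(Z)e^{-t\cdot Q(Z)}$ under the parameter $(t,0)$ yields, for measurable $g\ge0$,
$$\int e^{t\cdot Y}g(Z)\,d\lambda=e^{\alpha(t)}\sqrt{\det A(t)}\int g(z)\,e^{-z^\top A_0z/2}\frac{dz}{(2\pi)^{k/2}}.\tag{12}$$
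By uniqueness of Laplace transforms, the image of $\lambda$ under $(Y,Z)$ is a product measure. Since $\theta\cdot T=t\cdot Y+t\cdot Q(Z)+\eta\cdot Z$, this proves (b).

*Step 5: the cone.* We have $\nabla\psi=(\nabla\alpha(t)+Q(z),z)$. By Theorem III.1,
$$K=\{(y+Q(z),z):y\in K_0,\ z\in\mathbb R^k\},$$
where $K_0$ is the closure of $\nabla\alpha(\Theta_0)$. The set $K$ is convex and invariant under $z\mapsto-z$. So its slice $K_0$ at $z=0$ is also its projection on the first factor.

Let $\sigma(e)=\sup_{y\in K_0}e\cdot y$, and suppose that $\sigma(e)<\infty$. Then $t+\rho e\in\Theta_0$ for all $\rho\ge0$. Both $T$ and the vector $W$ for $n=1$ have convex support $K$. Their cumulant generating functions thus have the same asymptotic slope $\sigma(e)$ in the direction $(e,0)$. By (8), as $\rho\to\infty$,
$$\alpha(t+\rho e)/\rho\to\sigma(e),\qquad\Phi(t+\rho e,0)/\rho\to0.$$

By (11), the function $\Phi(t,0)/\delta-\alpha(t)$ is convex. Its asymptotic slope $-\sigma$ is therefore subadditive on the convex cone $\{\sigma<\infty\}$. Since $\sigma$ is also subadditive and positively homogeneous, there is a $y_0$ with $\sigma(e)=e\cdot y_0$ on that cone. Hence $K_0-y_0$ is its polar cone. Translating $T$ gives (c). □

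The next theorem applies when the values of the statistic lie on a strictly convex surface, as happens in many familiar multiparameter families.

**Theorem III.3.** *Consider a continuous horizon-free family. Assume either that $T(x)$ is an extreme point of $K$ for almost every $x$, or that the family is analytic and this holds on a set of positive measure.*

*Then the family is Gaussian: up to equivalence, $T=(Q(Z),Z)$, where $Z$ is normal with unrestricted mean and its inverse covariance ranges over the positive definite matrices in an affine space.*

*If the family is analytic and $\dim\mathcal X=N$, then also $d\le N(N+3)/2$. Equality holds only if $Z$ ranges over all nondegenerate $N$-variate normal laws.*

*Proof.* For nonzero $y\in C$, the point $(y+Q(z),z)$ is the midpoint of the distinct points $(Q(z),z)$ and $(2y+Q(z),z)$ of $K$. So $Y(x)=0$ whenever $T(x)$ is extreme. Under either hypothesis $Y=0$ almost everywhere; in the second case we use that $Y$ is analytic. By (12), $\psi(t,\eta)$ is then finite exactly when $A(t)\succ0$. This proves the first assertion.

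The $Q_i$ are linearly independent, because hyperplanes are $\nu$-null. Hence $d\le k+k(k+1)/2$, with equality only if the $Q_i$ span all symmetric matrices. Finally, a smooth map from an $N$-dimensional manifold to $\mathbb R^k$ can have a density only if $k\le N$. □

We next identify the function $\alpha$ when the cone is one-dimensional.

**Lemma III.4.** *If $d-k=1$ in Theorem III.2, then up to equivalence $\Theta_0=(-\infty,0)$, $C=[0,\infty)$ and $\alpha(t)=-c\log(-t)$ for some $c>0$.*

*Proof.* Let $D_\alpha$ be the divergence formed from $\alpha$ as in Definition 3. Part (a) of Theorem III.2 gives
$$D\big((y+Q(z),z),(t,\eta)\big)=D_\alpha(y,t)+\tfrac12(z-A^{-1}\eta)^\top A\,(z-A^{-1}\eta)\tag{13}$$
and $J=\sqrt{\alpha''/\det A}$. Integrating out $z$ in (2), we obtain
$$\int e^{-nD_\alpha(y,t)}\,dy=\gamma_0(n)\sqrt{\alpha''(t)},\qquad\gamma_0(n)=(n/2\pi)^{k/2}\gamma(n).\tag{14}$$
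By (9), $n\gamma_0(n)$ is bounded away from zero and infinity as $n\to0$.

Write $\Theta_0=(a,b)$ and substitute $y=\alpha'(t)+w/n$. As $n\downarrow0$, convexity shows that $nD_\alpha(y,t)$ increases to $(b-t)w$ for $w>0$ and to $(t-a)|w|$ for $w<0$. Multiplying (14) by $n$ and using dominated convergence, we find that $\sqrt{\alpha''(t)}$ is a positive constant times
$$\frac1{t-a}+\frac1{b-t}.$$
In particular $\Theta_0\ne\mathbb R$.

If $\Theta_0$ were bounded, we could rescale so that $\alpha''=c(1-t^2)^{-2}$ on $(-1,1)$. The two-term Laplace expansion of the left side of (14) is
$$\sqrt{\frac{2\pi\alpha''}{n}}\left[1+\frac1n\left(\frac{\alpha''''}{8(\alpha'')^2}-\frac{(\alpha''')^2}{6(\alpha'')^3}\right)+O(n^{-2})\right].$$
The coefficient of $1/n$ would be $(3-t^2)/(6c)$, whereas (14) requires it to be constant. So $\Theta_0$ is a half-line. After a reflection and a translation, $\alpha''=c/t^2$ on $(-\infty,0)$, and the result follows. □

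**Theorem III.5.** *Consider a continuous family with $d\ge2$ whose convex support is not $\mathbb R^d$ and has no segment in its boundary. It is horizon-free if and only if it is full and, up to equivalence,*
$$\psi(-s,\eta)=-c\log s+\tfrac12\eta^\top(sI+B)^{-1}\eta,\qquad s>0,\ \eta\in\mathbb R^{d-1},\tag{15}$$
*where $B\succeq0$ and $c\ge(d-1)/2$. Every such pair $(B,c)$ occurs.*

*Proof.* Suppose that the family is horizon-free, and apply Theorem III.2. Since $K\ne\mathbb R^d$, we have $d-k\ge1$ and $C\ne\mathbb R^{d-k}$. If $d-k\ge2$, then $\partial C$, and hence $\partial K$, would contain a ray. So $k=d-1$ and Lemma III.4 applies.

The set $K$ is now the epigraph of $Q$. Thus $Q$ is positive definite, and we may take $Q(z)=|z|^2/2$. Then $A(-s)=sI+B$ is positive definite for all $s>0$, so $B\succeq0$. By (12), the function $s^{-c}\sqrt{\det(sI+B)}$ is the Laplace transform of a measure on $[0,\infty)$. It is bounded as $s\to\infty$, so $c\ge k/2$.

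Conversely, let $c\ge k/2$ and let $b_1,\dots,b_k\ge0$ be the eigenvalues of $B$. Since
$$\log(1+b/s)=\int_0^\infty e^{-sy}\,\frac{1-e^{-by}}{y}\,dy,$$
the function $s^{k/2-c}\prod_i(1+b_i/s)^{1/2}$ is the Laplace transform of a positive measure on $[0,\infty)$ whose support contains zero. Use this measure for $Y$ and $e^{-z^\top Bz/2}dz$ for $Z$. The statistic $(Y+|Z|^2/2,Z)$ then generates a continuous family satisfying (15), whose convex support is a solid paraboloid.

It remains to check Lemma II.1. By (13), integration over $\eta$ reduces the integral there to a constant times
$$\int_0^\infty e^{-n(sy-c\log(sy/c)-c)}\,\frac{ds}{s}.\tag{16}$$
This is finite and independent of $y>0$. □

For real-valued outcomes we need no assumption on the support. Its place is taken by the following lemma. Call $u$ a *heavy value* of a real random variable $\xi$ if there is a $c>0$ with $\mathbb P(|\xi-u|\le\varepsilon)\ge c\sqrt\varepsilon$ for all small $\varepsilon$.

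**Lemma III.6.** *In a continuous horizon-free family, for every $\theta\in\Theta$ and $v\ne0$, the variable $\xi=v\cdot T$ has at most one heavy value under $p_\theta$.*

*Proof. Step 1: complex sample sizes.* Put $I=\{\zeta\in\mathbb R:\theta+\zeta v\in\Theta\}$ and $\varphi(\zeta)=\psi(\theta+\zeta v)-\psi(\theta)$. We show that $\varphi$ continues holomorphically to the upper half-plane $\mathbb H$, and that $f(\zeta)=\varphi(\zeta)/\zeta$ satisfies $\operatorname{Im}f\ge0$ there.

The integral
$$G(\zeta,n)=\int_Me^{-nD(\mu,\theta)+n\zeta\,v\cdot\mu}\,d\mu$$
is holomorphic where $\operatorname{Re}n>0$ and $\operatorname{Re}(n\zeta)/\operatorname{Re}n\in I$. Let $\mathcal D$ be the part of this domain with $\zeta\in\mathbb H$. It is connected, and its fiber over each $\zeta\in\mathbb H$ is a nonempty open sector. Extend $\gamma$ by $\gamma(n)=G(0,n)/J(\theta)$.

By (2), near $(0,1)$ we have $G(\zeta,n)=\gamma(n)J(\theta+\zeta v)e^{n\varphi(\zeta)}$. So the meromorphic function
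$$\partial_nG/G-\gamma'/\gamma$$
equals $\varphi(\zeta)$ on an open subset of $\mathcal D$, and its derivative in $n$ vanishes throughout $\mathcal D$.

Near the fiber over a given $\zeta_0$, write $G=(\zeta-\zeta_0)^lG_1$ with $G_1(\zeta_0,\cdot)\not\equiv0$. Choose $n_0$ in the fiber with $G_1(\zeta_0,n_0)\gamma(n_0)\ne0$. The displayed function is holomorphic near $(\zeta_0,n_0)$. Since the fibers are connected, it defines a holomorphic continuation of $\varphi$ to $\mathbb H$. For $\zeta$ outside a discrete set, integration in $n$ gives
$$G(\zeta,n)=j(\zeta)\gamma(n)e^{n\varphi(\zeta)},\qquad j(\zeta)\ne0.$$

Take $n=i\rho/\zeta$ and let $\rho\to\infty$. Then $\operatorname{Re}(n\zeta)=0$, so $|G(\zeta,n)|\le\Lambda_{\operatorname{Re}n}(\theta)$ stays bounded. By (7) and Watson's lemma, $|\gamma(n)|\asymp\rho^{-d/2}$. Therefore $\operatorname{Re}(i\varphi(\zeta)/\zeta)\le0$. By continuity, $\operatorname{Im}f\ge0$ on all of $\mathbb H$.

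*Step 2: a heavy value controls $f$ at infinity.* By analytic continuation, the characteristic function of $\xi$ is $\chi(\tau)=e^{i\tau f(i\tau)}$ for $\tau>0$. Harnack's inequality shows that $\tau\operatorname{Im}f(i\tau)$ is nondecreasing, so $|\chi|$ is nonincreasing on $(0,\infty)$.

Suppose that $u$ is heavy. There is a $c_0>0$ such that, for large $R$ and all $\tau>0$,
$$c_0R^{-1/2}\le\mathbb Ee^{-R^2(\xi-u)^2/2}\le\int|\chi(r)|\,\frac{e^{-r^2/(2R^2)}}{R\sqrt{2\pi}}\,dr\le\frac\tau R+|\chi(\tau)|.$$
Taking $R=(2\tau/c_0)^2$ gives $|\chi(\tau)|\ge c_0^2/(4\tau)$ for large $\tau$. Hence $\operatorname{Im}f(i\tau)=O(\log\tau/\tau)$.

By Harnack's inequality, $\operatorname{Im}f=O(\log|\zeta|/|\zeta|)$ as $\zeta\to\infty$ in the sector $\pi/4\le\arg\zeta\le3\pi/4$. The Schwarz–Pick lemma gives $|f'|\le\operatorname{Im}f/\operatorname{Im}\zeta$. Integrating this bound, we find a real $u_0$ with
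$$f(\zeta)=u_0+O(\log|\zeta|/|\zeta|)$$
in the sector. Thus $|e^{\varphi(\zeta)-u_0\zeta}|\le|\zeta|^p$ for some $p$ and all large $\zeta$ there.

*Step 3: only $u_0$ can be heavy.* By Cauchy's estimates, the $l$th derivative of $e^{-iu_0\tau}\chi(\tau)$ is $O(|\tau|^{p-l})$ at infinity. For even $l>p+1$ this derivative is integrable. So the measure $(r-u_0)^l\,\mathbb P(\xi\in dr)$ has a bounded density. It follows that $\mathbb P(|\xi-u'|\le\varepsilon)=O(\varepsilon)$ for every $u'\ne u_0$. □

**Theorem III.7.** *Let $\mathcal X$ be an open interval, let $\lambda$ have a positive continuous density, and let $T:\mathcal X\to\mathbb R^d$ be $C^2$, with $d\ge1$ arbitrary. Assume that the family is continuous. It is horizon-free if and only if it is full and, up to equivalence, one of the following holds.*

*(a) $T=Z$, where $Z$ is Gaussian with unknown mean and fixed variance.*

*(b) $T=Y$, where $Y$ is gamma with unknown scale and fixed shape.*

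*(c) $T=(Z^2,Z)$, where $Z$ is Gaussian with unknown mean and variance.*

*Here $Y$ and $Z$ are real functions of the outcome.*

*Proof.* The three families satisfy Lemma II.1. For (a) the integral is Gaussian, and for (b) and (c) it reduces to (16). For the converse, apply Theorem III.2. The functions $Y$ and $Z$ that it provides are $C^2$.

*Case $k\ge1$.* The law of $Z$ has a density in $\mathbb R^k$ and is carried by a $C^1$ curve, so $k=1$. The critical values of $Z$ form a Lebesgue-null set. Hence $\{Z'=0\}$ is $\lambda$-null, and its complement is open and dense.

On an interval where $Z'\ne0$, we can write $Y=g(Z)$. By independence, there is probability zero that $Y=g(Z)$ and $Y$ is not an atom of its own law. So almost everywhere on the interval, $Y$ takes values in a countable set. A derivative vanishes almost everywhere on each level set, so $Y'=0$ on the interval. By continuity, $Y$ is constant on $\mathcal X$.

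Every coordinate of $T$ is now an affine combination of $Z$ and $Z^2$. Thus $d\le2$, and fullness gives (a) or (c).

*Case $k=0$.* If $d=1$, Lemma III.4 gives (b). Suppose that $d\ge2$. There is an $x_0$ at which $T'$ and $T''$ are linearly independent. Otherwise $T$ would trace a straight segment on some interval, and a hyperplane would have positive measure.

Choose $v_0$ with $v_0\cdot T'(x_0)=0$ and $v_0\cdot T''(x_0)<0$. By the implicit function theorem, for $v$ near $v_0$ the function $v\cdot T$ has a nondegenerate local maximum $x(v)$. The map $v\mapsto x(v)$ is $C^1$, and its gradient at $v_0$ is $-T'(x_0)/(v_0\cdot T''(x_0))\ne0$.

Since $T$ is $C^2$, every critical value of $v\cdot T$ is heavy. If $v\cdot T$ had another critical point, the nearest one on that side of $x(v)$ would have a strictly smaller value. Lemma III.6 excludes this. So $x(v)$ is the global maximum, and
$$\sup_{y\in K}v\cdot y=v\cdot T(x(v)).$$
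Since $k=0$, the set $K$ is a cone, and its support function vanishes wherever it is finite. Differentiating in $v$ gives $T(x(v))=0$ for all $v$ near $v_0$. The points $x(v)$ cover a neighborhood of $x_0$, which contradicts $T'(x_0)\ne0$. □

## IV. Examples

**Example IV.1.** In Theorem III.2(c), either $k\ge1$ or $K$ is a cone with nonempty interior. In both cases $K$ is unbounded. So no continuous family with a bounded statistic is horizon-free. This covers the von Mises–Fisher and Bingham families on spheres of any positive dimension.

**Example IV.2.** If a continuous horizon-free family has no line in $\Theta$, then $k=0$. Its convex support is a translated cone, and so has at most one extreme point. For the Dirichlet family, $\Theta$ is an orthant, while $T=(\log x_i)_i$ lies on the strictly convex surface $\sum_ie^{T_i}=1$. Hence the Dirichlet family is not horizon-free. The same argument applies to the two-parameter gamma and inverse Gaussian families, whose statistics are $(x,\log x)$ and $(x,1/x)$.

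**Example IV.3.** Let $\lambda$ be Lebesgue measure on $\mathbb R^N$, and let $T$ list the nonconstant monomials of degree at most $2r$. Each point $T(x_0)$ is exposed in $K$ by the polynomial $|x-x_0|^2+|x-x_0|^{2r}$. For $r\ge2$ we have $d>N(N+3)/2$, so by Theorem III.3 the family is not horizon-free.

For $r=1$ we obtain all nondegenerate $N$-variate normal laws. The affine group acts transitively on them, and preserves both the divergence and the Jeffreys measure. So the integral in Lemma II.1 is constant. It is a normal–Wishart integral, which is finite for $n>N$. This family is therefore horizon-free, and the bound in Theorem III.3 is attained.

**Example IV.4.** Take $d=2$, $B=1$ and $c=1/2$ in (15). Then $Z$ has unknown mean and variance $1/(s+1)$. The independent variable $Y$ is compound Poisson, with Lévy density $e^{-sy}(1-e^{-y})/(2y)$ on $(0,\infty)$. The pair is horizon-free by Theorem III.5. The model for $Z$ alone is a Gaussian family with variance restricted to $(0,1)$, and it is not horizon-free because it is not full. So the factor $Y$ cannot in general be discarded.

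## V. Discussion

Among smooth continuous exponential families on the line, additional parameters produce just one example beyond those of [3]: the Gaussian family with unknown mean and variance, already exhibited in [8]. For every other family covered by Theorem III.7, SNML cannot be minimax at all horizons, whichever initial segment is used.

We have not classified all continuous horizon-free families. Theorem III.2 gives necessary conditions, and it leaves $\alpha$ undetermined when $d-k\ge2$. Likewise, Theorem III.3 does not say which affine spaces of inverse covariances occur. Families that put mass on a supporting hyperplane, such as the Tweedie $3/2$ family, need a different argument, because their divergence balls reach the boundary of $M$ and Step 5 of Theorem III.1 no longer applies. Non-exponential and nonparametric models are not treated here.

## References

[1] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

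[2] O. Barndorff-Nielsen and P. Blæsild. Reproductive exponential families. *Annals of Statistics*, 11(3):770–782, 1983.

[3] P. L. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski. Horizon-independent optimal prediction with log-loss in exponential families. In *Conference on Learning Theory*, pages 639–661, 2013.

[4] P. Blæsild and J. L. Jensen. Saddlepoint formulas for reproductive exponential models. *Scandinavian Journal of Statistics*, 12:193–202, 1985.

[5] S. Bubeck and R. Eldan. The entropic barrier: exponential families, log-concave geometry, and self-concordance. *Mathematics of Operations Research*, 44(1):264–276, 2019.

[6] H. E. Daniels. Exact saddlepoint approximations. *Biometrika*, 67(1):59–63, 1980.

[7] P. Harremoës. Statistical inference and exact saddle point approximations. arXiv:1805.02234, 2018.

[8] F. Hedayati and P. L. Bartlett. Exchangeability characterizes optimality of sequential normalized maximum likelihood and Bayesian prediction. *IEEE Transactions on Information Theory*, 63(10), 2017.

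[9] D.-S. Kim and Y. H. Kim. Some characterizations of spheres and elliptic paraboloids II. arXiv:1208.5361, 2012.

[10] G. Letac. Duality for real and multivariate exponential families. *Journal of Multivariate Analysis*, 188, 2022. arXiv:2104.05510.

[11] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[12] J. Rissanen and T. Roos. Conditional NML universal models. In *Information Theory and Applications Workshop*, 2007.

[13] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3):175–186, 1987.
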